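# Self-Controlled Case Series with Event-Dependent Exposure and Dependent Events: Sharp PACC Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Self-Controlled Case Series (SCCS) method detects adverse drug effects from cases alone. Wei, Jha and Page gave it a Probably Approximately Correct Causal (PACC) guarantee and later made that guarantee tight. Both results assume that events do not influence later exposure, and that events recur independently or are negligibly rare. We remove these assumptions, separately and together, and prove matching upper and lower bounds. Let $\kappa$ be the within-patient exposure contrast and $\delta$ the rate ratio to be detected. Under arbitrary feedback from events to exposure, $\Theta(\log(1/\epsilon)/(\kappa^2\log^2\delta))$ cases are necessary and sufficient for error probability $\epsilon$. For arbitrarily dependent events with cumulative hazard at most $K$, we determine the sample complexity of every exposure design: it is governed by the distance from the exposure path to polynomials of an explicit degree. When both assumptions fail, learnability has a threshold at $K\asymp\kappa\log\delta$.

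## 1 Introduction

Health records are a principal source of evidence on the side effects of drugs and vaccines. Treated and untreated patients differ in ways that the records do not capture, so it is attractive to compare each patient with themselves. SCCS (Farrington, 1995) does this by asking whether a patient's events concentrate in that patient's exposed periods.

How many cases does the comparison need? Theorem 1 of Wei et al. (2025) states that $O(\log(1/\epsilon)/(\lambda_{\min}^2\log^2\delta))$ cases suffice, where $\lambda_{\min}$ is a lower bound on the exposure mass. Their revision (Wei et al., 2026, Theorem 2) treats one event per case. It replaces $\lambda_{\min}^2$ by $\kappa=\mathbb E[W(1-W)]$, where $W$ is a case's exposed fraction of time, and proves a matching lower bound.

Both results rest on two conditions that clinical events often violate, namely parts (1) and (3) of Assumption 3 in Wei et al. (2025). The first forbids feedback, although a physician who sees a bleed may stop the anticoagulant. The second requires independent recurrence or negligible risk, although a first stroke changes the risk of a second and need not be rare. We determine what it costs to give up each condition.

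**Contributions.** The table gives the optimal number of cases, up to constants, in units of $\log(1/\epsilon)/\log^2\delta$. The left column holds for each design. The right column is the worst case over models with contrast at least $\kappa$.

| | No feedback | Arbitrary feedback |
|---|---|---|
| Independent recurrence | $1/\kappa$ (one event per case; Wei et al., 2026) | $1/\kappa^2$ (Theorem 1) |
| Arbitrary dependence, cumulative hazard $\le K$ | $1/\kappa_d$ (Theorem 2) | $1/\kappa^2$ if $K\le c\kappa\log\delta$; impossible if $K\ge C\kappa\log\delta$ (Theorem 3) |

- In Section 4, we obtain the original inverse-square guarantee with no restriction on feedback or baseline rates, and show that it is then optimal. For transient exposures we improve it to the first power.
- In Section 5.1, we allow events to be common and non-recurrent. We identify the quantity $\kappa_d$ that replaces $\kappa$, and give one algorithm that is optimal for all designs.
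- In Section 5.2, we determine how rare an event must be when neither condition holds.

## 2 PACC Framework for Case Series

### 2.1 Instance Space and Causal Model

We use the continuous-time model underlying the SCCS likelihood, with follow-up scaled to $[0,1]$. As in the two theorems above, there are no time-varying covariates. Fix $B\ge1$. The positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $B$.

**Definition 1** (Causal Model). A patient has a latent baseline rate $\nu>0$ and a *schedule* $z:[0,1]\to\{0,1\}$. The schedule is a step function giving the exposure received as long as no event occurs. The joint law of $(\nu,z)$ is arbitrary. For an effect $\beta\in[-B,B]$, the first event time $\tau$ satisfies
$$\mathbb P(\tau>t\mid\nu,z)=e^{-\Lambda(t)},\qquad \Lambda(t)=\nu\int_0^te^{\beta z(s)}ds .$$
The realized exposure $Z$ agrees with $z$ up to and including time $\tau$. A *case* is a patient with $\tau\le1$. The learner receives $n$ independent case records, each containing at least $\tau$ and $Z$ on $[0,\tau]$.

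This definition says nothing about what follows the first event. That is the role of the two conditions under study.

**Assumption 1** (No Feedback). $Z=z$ on $[0,1]$, and the whole path is known.

**Assumption 2** (Independent Recurrence). The event process $N$ and the exposure $Z$ are recorded on $[0,1]$. The process $N$ has intensity $\nu e^{\beta Z(t)}$ in a filtration for which $Z$ is predictable and $(\nu,z)$ is measurable at time zero.

Write $w=\int_0^1z$ and $W=\int_0^1Z$. We measure contrast by
$$\kappa=\mathbb E[w(1-w)\mid\text{case}],\qquad \tilde\kappa=\frac{\mathbb E[\Lambda(\tau\wedge1)\,W(1-W)]}{\mathbb P(\text{case})}.$$
Since $\mathbb E[\Lambda(\tau\wedge1)\mid\nu,z]=\mathbb P(\text{case}\mid\nu,z)$, the second quantity is a weighted average of the realized contrast, and it equals $\kappa$ under Assumption 1. Restricting its numerator to $\{\tau>1\}$ shows that
$$\tilde\kappa\ge e^{-K}\kappa\quad\text{whenever }\Lambda(1)\le K.\tag{1}$$

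### 2.2 Causal Concept

Throughout, $\Delta=\log\delta\in(0,1]$ and $\epsilon\in(0,1/8]$.

**Definition 2** (Sample Complexity). For a class of models, $n^*$ is the least $n$ at which some learner distinguishes $\beta\ge\Delta$ from $\beta=0$ with error probability at most $\epsilon$ in every such model.

Our upper bounds produce an estimate with $|\hat\beta-\beta|<\Delta/2$ with probability at least $1-\epsilon$, for every $\beta\in[-B,B]$. Each lower bound uses a single pair of models. The results therefore also hold for estimation, and for the original PACC definition, in which the learner is told the competing pair.

## 3 Related Work

### 3.1 Event-Dependent Exposure

Farrington et al. (2009) handle curtailed or perturbed post-event exposure by estimating equations that reweight events by the inverse rate ratio. Chamberlain (1992) and Wooldridge (1997) remove multiplicative fixed effects under feedback, Arellano & Bover (1995) use forward deviations, and Bonhomme et al. (2025) characterize feedback-robust moments. Our estimating equation is a continuous-time member of this family. We add a stopping rule that gives concentration for unrestricted baseline rates, and the matching finite-sample bounds.

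### 3.2 Dependent Events

Whitaker et al. (2018) quantify the bias of SCCS for non-recurrent outcomes. Lee & Cheung (2024) study its reduction in heterogeneous populations. The recent design of Denz et al. (2026) adjusts for time trends but retains both conditions above. Identification from the timing of exposure in a single spell is a familiar idea in duration analysis (Abbring & van den Berg, 2003; Brinch, 2007). Our concern is the number of cases required, uniformly in the design and the event risk.

### 3.3 Approximation Theory

Lemma 2 adapts the rotation-subadditivity idea of Kindler & O'Donnell (2012) to Legendre expansions. The functional in Lemma 3 is a weighted K-functional of Ditzian & Totik (1987).

## 4 SCCS with Event-Dependent Exposure

Under feedback, the exposure path carries information about the event times, so conditioning on it invalidates the usual likelihood. We instead weight each event by a function of the past that integrates to zero whatever happens later.

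**Theorem 1.** *Suppose Assumption 2 holds, with arbitrary feedback and no bound on $\nu$.*

*(a) For every $\kappa_{\min}>0$, Algorithm 1 succeeds on all models with $\tilde\kappa\ge\kappa_{\min}$ using $O(\log(1/\epsilon)/(\kappa_{\min}^2\log^2\delta))$ cases. For $\kappa_{\min}\le c$, this class has*
$$n^*\asymp\frac{\log(1/\epsilon)}{\kappa_{\min}^2\log^2\delta}.$$

*(b) Suppose exposure is transient, meaning that $\int_t^1(1-Z)\ge1/4$ whenever $Z(t)=1$. If $\lambda:=\mathbb P(Z(\tau)=1\mid\text{case})\ge\lambda_{\min}$, then $O(\log(1/\epsilon)/(\lambda_{\min}\log^2\delta))$ cases suffice.*

If every patient has exposed and unexposed time at least $\lambda_{\min}$, then $\tilde\kappa\ge\lambda_{\min}/2$. Part (a) thus gives the bound of Wei et al. (2025) without their Assumption 3(1). Some unexposed time is needed for any such theorem. The rate in part (b) is the one already necessary without feedback.

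---
**Algorithm 1** PACC Discovery Under Feedback

**Requirements:** Set $\sigma=2Z-1$ for part (a), or $\sigma=Z$ for part (b).

1. **Weights.** For each case, define
$$h(t)=(1-t)\sigma(t)\mathbf 1\{t\le\tau\}-\int_0^{t\wedge\tau}\sigma(s)\,ds.$$
2. **Estimate.** Sum $h$ over all exposed events in the sample to get $U$, and over all unexposed events to get $V$. Set $\hat\beta=\log(-U/V)$ if $U>0>V$, and $\hat\beta=0$ otherwise.
3. **Decision.** Report an effect if $\hat\beta\ge\Delta/2$.
---

A high-risk patient has many events, but each event after the first has weight at most $\tau$, which is correspondingly small. This gives concentration. For the lower bound, we trade a larger effect against a smaller chance of starting treatment. The proof is in Appendix A.

## 5 SCCS with Dependent Events

We now drop Assumption 2. The first event may change later risk in any way, or be impossible to repeat. We assume $\Lambda(1)\le K$ for a known $K\in(0,B]$, so an individual's risk may be as high as $1-e^{-K}$.

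### 5.1 Known Schedules

Assumption 1 can hold even for fatal events, for example when a single dose at time zero determines the risk window. Standard SCCS can still fail. For a non-recurrent event with $\beta=0$, $\nu=K$ and $z=\mathbf 1_{[0,1/2]}$, its estimate converges to $K/2$. It therefore reports a spurious effect whenever $K>\Delta$.

**Definition 3** (Residual Contrast). Let $\|\cdot\|$ be the $L^2[0,1]$ norm and $Q$ the law of the schedule among cases. Set
$$T_d(f)=\min_{\deg p<d}\|f-p\|^2,\qquad\kappa_d=\mathbb E_Q\,T_d(z),$$
where $p$ ranges over polynomials. Thus $\kappa_1=\kappa$.

**Theorem 2.** *Let*
$$L=\log(e/\Delta),\qquad\rho=1+L/K,\qquad d=\lceil L/\log\rho\rceil.$$
*For every design $Q$ with $\kappa>0$, the class of models with this design that satisfy Assumption 1 and $\Lambda(1)\le K$ has*
$$n^*\asymp\frac{\log(1/\epsilon)}{\kappa_d\log^2\delta},\qquad\text{and}\qquad\frac{\kappa}{100d}\le\kappa_d\le\kappa.$$
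*Algorithm 2 attains this bound without knowing $Q$.*

If $K\le\Delta^\alpha$ for any fixed $\alpha>0$, then $d$ is bounded. The optimal rate of Wei et al. (2026) thus remains attainable far beyond the range in which standard SCCS is valid. For constant $K$, the loss is at most of order $L/\log(1+L)$.

**Example 1.** For one window of length $w$ inside $[1/4,3/4]$, we have $\kappa_d\asymp\min(w,1/d)$ (Appendix B.1). Hence $n^*\asymp(1/w+d)\log(1/\epsilon)/\log^2\delta$. Windows shorter than $1/d$ lose only a constant factor, even for common events.

---
**Algorithm 2** PACC Discovery from First Events

**Requirements:** Let $D=Md$, where $M$ is a large integer depending only on $B$. Let $e_k(x)=\sqrt{2k+1}\,P_k(2x-1)$ be the orthonormal Legendre basis. Define the operator $H$ by $He_k=\min\{1,(k/D-1)_+\}e_k$.

1. **Change clocks.** For each multiple $b$ of $\Delta/8$ in $[-B-1,B+1]$ and each case, set
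$$\varphi_b(t)=\frac{\int_0^te^{bz}}{\int_0^1e^{bz}},\qquad z_b=z\circ\varphi_b^{-1}.$$
2. **Score.** Sum $s_b=(H^2z_b)(\varphi_b(\tau))$ over the cases.
3. **Decision.** Let $\hat\beta$ be the least $b$ with a nonpositive sum, or $0$ if there is none. Report an effect if $\hat\beta\ge\Delta/2$.
---

As patients have their first events, the remaining population is depleted. On the correct clock, this produces a smooth trend, which $H$ almost annihilates. On a wrong clock, the exposure leaves jumps that survive the filter. Conversely, a suitable distribution of baseline rates can imitate a trend of size $\Delta$ and degree proportional to $d$, so no learner can use the discarded components. The proof is in Appendix B.

### 5.2 Unknown Schedules

Without either assumption, the learner may never see the exposure that would have followed the event.

**Theorem 3.** *Let $0<\kappa_{\min}\le c$, and consider all models with $\Lambda(1)\le K$ and $\kappa\ge\kappa_{\min}$.*

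*(a) If $K\le c\,\kappa_{\min}\log\delta$, then $n^*\asymp\log(1/\epsilon)/(\kappa_{\min}^2\log^2\delta)$. Algorithm 1, applied to first events only, attains this bound.*

*(b) If $K\ge C\kappa_{\min}\log\delta$, then $n^*=\infty$. Indeed, the class contains models with $\beta=0$ and $\beta=\log\delta$ whose case records have the same law.*

The proof is in Appendix C.

## 6 Conclusions and Future Work

The two SCCS conditions have different costs. Feedback squares the worst-case dependence on the exposure contrast. Event dependence costs at most a logarithmic factor, determined by the design. Together, they make the concept unlearnable unless the cumulative hazard is at most of order $\kappa\log\delta$.

Our bounds are sharp up to constants depending on $B$. We have not optimized these, and the constants for Algorithm 2 are large. Unknown age effects and coarsely recorded event times are not covered.

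## Appendix A: Proof of Theorem 1

We use two standard inequalities.

- **Bernstein.** If $\mathbb E|X|^k\le k!\,C^kv$ for all $k\ge2$, the mean of $n$ independent copies deviates from $\mathbb EX$ by at least $x$ with probability at most $2\exp(-cnx^2/(v+x))$. If instead $|X|\le a$ and $\mathbb EX^2\le v$, the denominator is $v+ax$.
- **Bretagnolle–Huber.** The two error probabilities of any test between $P_0^n$ and $P_1^n$ sum to at least $\frac12e^{-n\mathrm{KL}(P_0\|P_1)}$. Since $\mathrm{KL}\le\chi^2$ and $\epsilon\le1/8$, any admissible pair gives
$$n^*\gtrsim\log(1/\epsilon)/\chi^2(P_0\|P_1).\tag{2}$$

### A.1 Upper Bounds

Let $S(b)=\int_0^1he^{-bZ}dN$, which vanishes for non-cases. By Fubini's theorem, for bounded $f$,
$$\int_0^1hf=\int_0^{\tau\wedge1}\sigma(t)\int_t^1\big(f(t)-f(s)\big)\,ds\,dt.\tag{3}$$
In particular, $\int h=0$ on every path. The process $h$ is predictable, and $\mathbb E[\nu\int|h|]\le2\mathbb E[\nu(\tau\wedge1)]\le2e^B$. We may therefore replace $dN$ by its compensator, which gives
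$$\mathbb E[S(b)\mid\text{case}]=(e^{\beta-b}-1)J,\qquad J=\frac{\mathbb E[\nu\int hZ]}{\mathbb P(\text{case})}.\tag{4}$$

In part (a), identity (3) and symmetry give
$$\int hZ=\int_0^{\tau\wedge1}\!\!\int_t^1\mathbf 1\{Z(s)\ne Z(t)\}\,ds\,dt\ge\frac12\int_0^{\tau\wedge1}\!\!\int_0^1\mathbf 1\{Z(s)\ne Z(t)\}\,ds\,dt\ge\frac{\tau\wedge1}2W(1-W).$$
Hence $J\gtrsim\tilde\kappa$. In part (b), $\int hZ\ge\frac14\int_0^{\tau\wedge1}Z$, so $J\ge e^{-\beta}\lambda/4$.

**Lemma 1.** *Let $v=1$ in part (a) and $v=\lambda$ in part (b). For $|b|\le B+1$ and integers $k\ge2$, we have $\mathbb E[|S(b)|^k\mid\text{case}]\le k!\,C^kv$.*

*Proof.* Let $\iota\equiv1$ in part (a) and $\iota=z$ in part (b), and put $A=\int_0^{\tau\wedge1}\iota$. For a case, $|S(b)|\lesssim\iota(\tau)+AN(1)$.

Given the history at $\tau$, the count $N(1)-1$ is stochastically dominated by a Poisson variable of mean $\nu e^B$. A Poisson variable of mean $\mu$ has $k$th moment at most $(\mu+k)^k$. The conditional $k$th moment of $AN(1)$ is thus at most $C^k((\nu A)^k+k!\,A)$.

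Now condition on $(\nu,z)$, and set
$$I=\int_0^1\nu\iota e^{-\Lambda}\asymp\mathbb P(\tau\le1,\ \iota(\tau)=1\mid\nu,z).$$
First,
$$\mathbb E[A;\tau\le1]=\int_0^1\iota(t)\,\mathbb P(t<\tau\le1)\,dt\le e^BI.$$
Second, repeated use of $\int_t^1\nu e^{-\Lambda}\le e^Be^{-\Lambda(t)}$ gives
$$\mathbb E(\nu A)^k=k!\int_{0<t_1<\dots<t_k<1}e^{-\Lambda(t_k)}\prod_{i=1}^k\nu\iota(t_i)\,dt_i\le k!\,e^{B(k-1)}I.$$
Average over $(\nu,z)$ and divide by $\mathbb P(\text{case})$. ∎

Apply (4), Lemma 1 and Bernstein's inequality at $b=\beta\pm\Delta/2$. Use $x=c\Delta\tilde\kappa$ in part (a) and $x=c\Delta\lambda$ in part (b). At the stated sample sizes, with probability at least $1-\epsilon$, the function $\sum_iS_i(b)=e^{-b}U+V$ is positive at $\beta-\Delta/2$ and negative at $\beta+\Delta/2$. Then $U>0>V$, and the root $\hat\beta$ lies strictly between these points.

### A.2 Lower Bound

Let $p=C\kappa_{\min}\le1/2$, and give every patient the same rate $\nu\le p$. For each $\beta\in\{0,\Delta\}$, define a model as follows. With probability $pe^{-\beta}$ the schedule is $\mathbf 1_{(s,1]}$, with $s$ uniform on $[0,1]$. Otherwise it is zero. After the first event, exposure is withdrawn permanently.

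Every patient is a case with probability of order $\nu$, so $\kappa\asymp p$. By (1), both models have $\kappa,\tilde\kappa\ge\kappa_{\min}$ when $C$ is large.

The density of an unexposed first event at $t$, and that of a start at $s$ followed by a first event at $t>s$, are
$$\nu(1-pe^{-\beta}t)e^{-\nu t}\qquad\text{and}\qquad\nu p\,e^{-\nu s-\nu e^\beta(t-s)}.$$
Changing $\beta$ from $0$ to $\Delta$ changes their logarithms by $O(p\Delta)$, uniformly. The same then holds after conditioning on being a case. Later events are Poisson with rate $\nu$ in both models. Hence $\chi^2\lesssim p^2\Delta^2$, and (2) completes the proof. ∎

## Appendix B: Proof of Theorem 2

### B.1 Polynomial Approximation of Schedules

The first lemma says that the approximation error of a binary function cannot fall abruptly with the degree. It is what makes the constants independent of the design. Write $\hat f_k=\langle f,e_k\rangle$, so that $T_d(f)=\sum_{k\ge d}\hat f_k^2$.

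**Lemma 2.** *For every schedule $z$ and all integers $d,m\ge1$, we have $T_d(z)\le100m\,T_{md}(z)$.*

*Proof.* Regard $z$ as the function $u\mapsto z((1+u_3)/2)$ on the unit sphere in $\mathbb R^3$. Let $\Omega(s)$ be half the probability that it differs at the endpoints of a uniformly random geodesic arc of length $s$. The height of a uniform point is uniform, and averaging over circles of geodesic radius $s$ multiplies spherical harmonics of degree $k$ by $P_k(\cos s)$. Hence
$$\Omega(s)=\sum_k\hat z_k^2\,(1-P_k(\cos s)).$$
Cutting the arc into $m$ equal pieces gives $\Omega(s)\le m\,\Omega(s/m)$.

We use two facts from Szegő (1975, Section 4.9 and Theorem 7.3.3). First, $P_k(\cos s)$ is a convex combination of the functions $\cos js$, $0\le j\le k$. Second, $|P_k(\cos s)|\le(2/(\pi k\sin s))^{1/2}$.

Take $s=\pi/(2d)$, so that $\sin s\ge1/d$. The second fact gives $\Omega(s)\ge T_d(z)/5$. For $0\le u\le\pi$ we have $1-\cos(u/5)\le(1-\cos u)/10$. Applying this to the terms $k<d$, through the first fact, gives
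$$\Omega(s)\le5\,\Omega(s/5)\le\tfrac12\Omega(s)+10\,T_d(z).$$
Therefore
$$T_d(z)/5\le\Omega(\pi/(2d))\le20\,T_d(z).\tag{5}$$
It follows that $T_d(z)\le5m\,\Omega(\pi/(2md))\le100m\,T_{md}(z)$. ∎

This proves $\kappa/(100d)\le\kappa_d\le\kappa$. Example 1 follows from (5). The window becomes a band of width comparable to $w$, away from the poles, and an arc of length $s\le\pi/2$ has exactly one endpoint in it with probability of order $\min(w,s)$.

Define, with the infimum taken over Lipschitz $F$,
$$\Gamma_d(f)=\inf_F\Big\{\|f-F\|^2+d^{-2}\int_0^1x(1-x)F'(x)^2dx\Big\}.$$
Its square root is a seminorm.

**Lemma 3.** *Let $z$ be a schedule, $f\in L^2[0,1]$ and $d\ge1$.*

1. *$T_d(f)\le2\Gamma_d(f)$, and $\Gamma_d(z)\le401\,T_d(z)$.*
2. *If $\varphi$ is an increasing Lipschitz bijection of $[0,1]$ with $\varphi'\asymp1$, then $\Gamma_d(f\circ\varphi)\asymp\Gamma_d(f)$ and $T_d(z\circ\varphi)\asymp T_d(z)$.*
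3. *If $F$ is Lipschitz and $|F|,|F'|\lesssim1$, then $\Gamma_d(F\cdot(z-w))\lesssim T_d(z)$.*

*Proof.* Legendre's differential equation and Bessel's inequality give $\sum_kk(k+1)\hat F_k^2\le\int x(1-x)F'^2$, with equality for polynomials. This implies $T_d(f)\le2\Gamma_d(f)$.

Let $p$ be the projection of $z$ onto degrees below $d$. For $1\le j<d$, Lemma 2 gives $T_j(z)\le200(d/j)T_d(z)$. Hence
$$\int x(1-x)p'^2=\sum_{k<d}k(k+1)\hat z_k^2\le\sum_{1\le j<d}2j\,T_j(z)\le400d^2T_d(z),$$
which proves item 1.

For item 2, change variables, use $\varphi(1-\varphi)\asymp x(1-x)$, and apply item 1. For item 3, use the approximant $F\cdot(p-w)$ and the bound $\|p-w\|^2\le T_1(z)\le100d\,T_d(z)$. ∎

### B.2 The Law of a Case

Given $\nu$, $z$ and case status, $\varphi_\beta(\tau)$ has density
$$g_y(x)=\frac{ye^{-yx}}{1-e^{-y}},\qquad y=\Lambda(1).$$
Given only $z$ and case status, its density is a mixture $g=\int g_y\,dG_z(y)$ over $(0,K]$. In particular, $g\asymp1$ and $|g'|,|g''|\lesssim1$.

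Conversely, any $Q$ and any measurable family $G_z$ supported on a fixed finite subset of $(0,K]$ arise from a model. Take the population law proportional to $Q(dz)G_z(dy)/(1-e^{-y})$, and set $\nu=y/\int e^{\beta z}$.

Fix $|b|\le B+1$ and put
$$w_b=\int_0^1 z_b,\qquad\zeta=z_b-w_b,\qquad\eta=\frac{e^{\beta-b}-1}{1+(e^{\beta-b}-1)w_b}.$$
Then $\eta$ has the sign of $\beta-b$, and $|\eta|\asymp|\beta-b|$. The map $\psi=\varphi_\beta\circ\varphi_b^{-1}$ satisfies $\psi'=1+\eta\zeta\asymp1$. So the conditional density of $\varphi_b(\tau)$ is
$$f=\psi'\cdot(g\circ\psi)=g+\eta\zeta F+R,\qquad F=g\circ\psi,\quad R=F-g.\tag{6}$$
Here $f,F\asymp1$ and $|F'|\lesssim1$. Since $|\psi(x)-x|\le|\eta|\|\zeta\|$ and $R'=(g'\circ\psi-g')+\eta\zeta\,(g'\circ\psi)$,
$$\|R\|+\|R'\|\lesssim|\eta|\|\zeta\|.\tag{7}$$

### B.3 Upper Bound

Put $q=H^2\zeta=H^2z_b$ and $\theta=\|H\zeta\|^2$. We have $T_{2D}(z_b)\le\theta\le T_D(z_b)$. Lemmas 2 and 3 then give
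$$\theta\asymp T_D(z),\qquad\|\zeta\|^2\le200D\theta.\tag{8}$$
Until $M$ is fixed, all constants are independent of it. By (6),
$$\mathbb E[s_b\mid z,\text{case}]=\langle q,g\rangle+\eta\langle H\zeta,FH\zeta\rangle+\eta\langle H\zeta,[H,F]\zeta\rangle+\langle H\zeta,HR\rangle,\tag{9}$$
where $[H,F]$ is the commutator of $H$ with multiplication by $F$. The second term has the sign of $\eta$ and magnitude at least $c|\eta|\theta$. We show that it dominates the others.

**Step 1: The trend.** The difference $\zeta-q$ involves only degrees below $2D$. Using $|e_k|\le\sqrt{2k+1}$ and $\|\zeta\|_1=2\|\zeta\|^2$, we obtain
$$\|q\|_\infty\le1+D,\qquad\|q\|_1\le(1+2D)\|\zeta\|_1\lesssim D^2\theta.$$

A function that is analytic and bounded by $A$ inside the Bernstein ellipse with parameter $\rho$ is uniformly within $2A\rho^{-D}/(\rho-1)$ of a polynomial of degree $D$ (Trefethen, 2013, Theorem 8.2). Inside the ellipse for $[0,1]$ we have $\operatorname{Re}x\ge-(\rho-1)/4=-L/(4K)$, so $|g|\lesssim e^{L/4}$.

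Also $\rho-1\ge1/B$, $\rho^{-D}\le e^{-ML}$ and $D\lesssim ML$. Since $q$ is orthogonal to polynomials of degree at most $D$,
$$|\langle q,g\rangle|\lesssim M^2L^2e^{-(M-5/4)L}\,\Delta\theta.$$
The coefficient of $\Delta\theta$ tends to zero as $M\to\infty$, uniformly in $L\ge1$.

**Step 2: The commutator.** Multiplication by $x$ is a bounded tridiagonal operator in the Legendre basis, and consecutive eigenvalues of $H$ differ by at most $1/D$. Hence $\|[H,x]\|_{\rm op}\lesssim1/D$. Differentiating $e^{-i\xi x}He^{i\xi x}$ in $\xi$ then gives $\|[H,e^{i\xi x}]\|_{\rm op}\lesssim|\xi|/D$.

Expand $F=\sum_ja_j\cos(\pi jx)$, where $\sum_jj^2a_j^2\lesssim1$. Let $F_\ell(x)$ be the average of the even periodic extension of $F$ over $[x-\ell,x+\ell]$. Then $\|F-F_\ell\|_\infty\lesssim\ell$, and the $j$th coefficient of $F_\ell$ has magnitude at most $|a_j|\min(1,1/(j\ell))$. By Cauchy–Schwarz,
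$$\|[H,F]\|_{\rm op}\lesssim\ell+\frac1D\sum_{j\ge1}j|a_j|\min\Big(1,\frac1{j\ell}\Big)\lesssim\ell+\frac{1}{D\sqrt\ell}.$$
Take $\ell=D^{-2/3}$. By (8), the third term of (9) is $O(D^{-1/6}|\eta|\theta)$.

**Step 3: The remainder.** We have $\|HR\|^2\le T_D(R)\lesssim D^{-2}\|R'\|^2$. By (7) and (8), the last term of (9) is $O(D^{-1/2}|\eta|\theta)$.

**Step 4: Concentration.** Fix $M$ large enough that these three errors total at most half the main term whenever $|\beta-b|\ge\Delta/8$. Lemma 2 gives $\kappa_D\asymp\kappa_d$. For such $b$, averaging over cases yields
$$\operatorname{sign}(\beta-b)\,\mathbb Es_b\gtrsim|\beta-b|\kappa_d,\qquad\mathbb Es_b^2\lesssim\kappa_d,\qquad|s_b|\lesssim L\le1/\Delta.$$
By Bernstein's inequality, the sum of the scores fails to have the strict sign of $\beta-b$ with probability at most $2\exp(-cn\kappa_d\Delta|\beta-b|)$.

Summing over these grid points gives at most $4\sum_{j\ge1}e^{-cn\kappa_d\Delta^2j}$. This is at most $\epsilon$ once $n\ge C\log(1/\epsilon)/(\kappa_d\Delta^2)$. When all these signs are correct, $|\hat\beta-\beta|\le\Delta/4$.

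### B.4 Lower Bound

Let $m=1+\lfloor c_0L/\log\rho\rfloor$ and $\gamma=K/m$, where $c_0\le1$ is a small constant chosen below. Both models will have design $Q$ and no events after the first.

**The model with an effect.** Take $\beta=\Delta$ and $g=\frac1m\sum_{j=1}^mg_{j\gamma}$. For a case with schedule $z$, the event time has the density $f$ in (6) with $b=0$.

**The model without an effect.** Define
$$u(x)=\frac{1-e^{-\gamma x}}{1-e^{-\gamma}},\qquad\omega=\Big(\frac{f-g}{u'}\Big)\circ u^{-1}.$$
Then $u'=g_\gamma\asymp1$, $\int\omega=0$ and $\|\omega\|\lesssim\Delta$. Write $(f-g)/u'=\eta\zeta F/u'+R/u'$. Lemma 3, (7) and Lemma 2 give
$$T_m(\omega)\lesssim\Delta^2\big(T_m(z)+m^{-2}T_1(z)\big)\lesssim\Delta^2T_m(z).$$
Let $p$ be the projection of $\omega$ onto degrees below $m$, and set $\tilde g=g+u'\cdot(p\circ u)$. Then
$$\int\tilde g=1,\qquad\|f-\tilde g\|^2\lesssim\Delta^2T_m(z).\tag{10}$$

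We claim that $\tilde g$ is a mixture of $g_\gamma,\dots,g_{m\gamma}$. Expanding the powers of $u$ gives $u'\cdot(p\circ u)=\sum_{j=1}^m\alpha_jg_{j\gamma}$, with $\sum_j\alpha_j=0$. It suffices to show that $m\sum_j|\alpha_j|\le1$.

If $m=1$, then $p=0$. Suppose $m\ge2$, and use the following three bounds.

- The absolute monomial coefficients of $e_k$ sum to $\sqrt{2k+1}\,P_k(3)\le\sqrt{2k+1}\,6^k$. Those of $p$ therefore sum to at most $C^m\Delta$.
- For $k<m$, the absolute coefficients of $u^k$, as a polynomial in $e^{-\gamma x}$, sum to at most $(C/\gamma)^{m-1}$.
- The function $e^{-j\gamma x}$ equals $g_{j\gamma}$ times a constant in $(0,1]$.

Since $m\lesssim L$ and $\rho\ge1+1/B$, we have $C/\gamma\lesssim\rho$. Thus, for a constant $C_1$ independent of $c_0$,
$$m\sum_j|\alpha_j|\le\Delta(C/\gamma)^{m-1}\le\Delta\rho^{C_1(m-1)}\le e^{1-L+C_1c_0L}.$$
Choose $c_0\le\frac12\min\{1/C_1,\log(1+1/B)\}$. Then $m\ge2$ forces $L\ge2$, and the right side is at most $1$. This proves the claim.

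The weights $1/m+\alpha_j$ are measurable in $z$. By Section B.2, they define a model with $\beta=0$, design $Q$ and event density $\tilde g$.

Finally, $d\lesssim m$, so $T_m(z)\lesssim T_d(z)$ by Lemma 2. Since $f\gtrsim1$, (10) gives $\chi^2\lesssim\Delta^2\kappa_d$. Apply (2). ∎

## Appendix C: Proof of Theorem 3

### C.1 Below the Threshold

Put $\sigma=2z-1$ and $h_0(t)=(1-t)\sigma(t)-\int_0^t\sigma$. Using first events only, the score of Algorithm 1 is $S(b)=h_0(\tau)e^{-bz(\tau)}$. It is observable, and it is bounded for $|b|\le B+1$. As in (3), $\int h_0=0$ and $\int h_0z=w(1-w)$.

Since $g_y=1+O(K)$ uniformly, the event time of a case with schedule $z$ has density $e^{\beta z}(1+O(K))/\int e^{\beta z}$. Hence
$$\mathbb E[S(b)\mid\text{case}]=(e^{\beta-b}-1)\,\mathbb E_Q\frac{w(1-w)}{\int e^{\beta z}}+O(K).$$
Suppose $K\le c\kappa_{\min}\Delta$. At $b=\beta\pm\Delta/2$, this mean has the sign of $\beta-b$ and magnitude $\gtrsim\kappa_{\min}\Delta$. The upper bound follows as in Section A.1.

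For the lower bound, use the pair in Section A.2 with $\nu\le\min(p,K/e)$.

### C.2 Above the Threshold

Let $a=C\kappa_{\min}\le1/4$ and $\mu=a(\delta-1)<1/2$. Define
$$k(t)=e^{-2\mu t},\qquad v(t)=a\int_t^1k,\qquad f=k+v,\qquad r=\delta ak-\mu v.$$
Since $v\le ak$, we have $r\asymp a$ and $f\asymp1$. Differentiation gives
$$f'+\mu f=-r,\qquad\delta v'+\mu v=-r,\qquad v(1)=0.\tag{11}$$

In both models, the record ends at the first event, and each schedule is either zero or $\mathbf 1_{(s,1]}$. We specify the populations up to normalization, which does not affect the law of a case.

- **No effect.** All patients have rate $\mu$. Start times have density $r(s)e^{\mu s}/\mu$. Never-exposed patients have mass $f(1)e^\mu/\mu$.
- **Effect $\log\delta$.** Patients scheduled to start have baseline rate $\mu/\delta$ and start-time density $r(s)e^{\mu s/\delta}/\mu$. Never-exposed patients have rate $2\mu$ and mass $1/(2\mu)$.

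In both populations, a start at $s$ followed by an event at $t>s$ has density $r(s)e^{-\mu(t-s)}$. By (11), the densities of an unexposed event at $t$ are, respectively,
$$e^{-\mu t}\Big(f(1)e^\mu+\int_t^1r(s)e^{\mu s}ds\Big)=f(t)$$
and
$$k(t)+\frac{e^{-\mu t/\delta}}\delta\int_t^1r(s)e^{\mu s/\delta}ds=k(t)+v(t)=f(t).$$
The case records therefore have the same law.

In both models, the total mass of cases is of order $1$, and cases with scheduled start $s$ have density of order $a$. So $\kappa\asymp a$, and $\kappa\ge\kappa_{\min}$ for large $C$. Every cumulative hazard is at most $2\mu\le4a\Delta$. Both models thus belong to the class once $K\ge4C\kappa_{\min}\Delta$. ∎
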